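# Local Reconstruction Error in Manifold Learning via Nearest-Point Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract** Bernstein and Kuleshov bounded the maximum reconstruction error near a point of a data manifold from below by a distance between two tangent spaces. Their bound is false as stated: a helix reconstructed by its axis violates it at every point. We give a short proof of the bound, including its equality case, at all points outside an explicit exceptional set, which is empty for hypersurfaces. The proof compares two nearest points and needs neither matrix decompositions nor derivatives of the projection. At exceptional points we find a necessary and sufficient condition for the bound. As a consequence, it holds everywhere once a curvature term is included.

## 1 Introduction

In Manifold Learning (ML), data lying on a low-dimensional manifold are encoded by a few coordinates and then reconstructed. The reconstructed points form a second manifold. One expects the reconstruction error to grow near any point where the two manifolds are tilted against each other.

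The main theorem of Bernstein and Kuleshov [1, Theorem 1] quantifies this expectation. Let $\delta(X_0)$ be the distance from a point $X_0$ of the data manifold to the reconstructed manifold, and let $\delta(X_0,\varepsilon)$ be the maximum of this distance over the $\varepsilon$-neighborhood of $X_0$ in the data manifold. Let $d$ be the sine of the largest principal angle between the tangent spaces at $X_0$ and at its projection. The theorem asserts that

$$\delta^2(X_0,\varepsilon)\ \ge\ \delta^2(X_0)+\varepsilon^2d^2+o(\varepsilon^2),\qquad \varepsilon\to0, \tag{1}$$

with equality when $\delta(X_0)=0$. The argument in Ref. [1] linearizes the projection, takes three singular value decompositions, and maximizes in a basis of principal vectors.

**The theorem cannot be proved at its stated strength, because it has counterexamples in every codimension greater than one.** We determine exactly when (1) holds and prove it in all those cases. The simplification comes from one observation. If the squared error has a nonzero gradient along the data manifold, its maximum grows linearly in $\varepsilon$, so no quadratic term has to be computed. If the error is zero, each manifold can be replaced by its tangent space. First-order information settles both cases, and (1) can fail only in the remaining one.

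The facts about distance functions that we use are known, and we prove them where they are needed. The gradient of the squared distance is classical [3]; our two-sided comparison is the standard argument for it, see Ref. [4, Theorem 1.5]. Approximating the distance to a set by the distance to its tangent cone is also standard [5]. Continuity of the projection onto a set that need not be closed is in Ref. [6]. The derivative of the projection and the Hessian of the squared distance are given in Ref. [7, Theorem C] and Ref. [4, Theorem 1.9], and our Theorem 2 could be deduced from them. The contribution here is the short route to (1), the counterexample, and the corrected statement.

**Note.** All comparisons refer to the text of Ref. [1]. Its authors returned to the subject in Ref. [2], whose full text we have not seen. We know of no different proof of (1) and of no earlier correction.

Section 2 describes the setting. Section 3 contains the short proof and the counterexample. Section 4, which the short proof does not use, treats the exceptional points.

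## 2 Manifold Learning setting

Let $\mathbf X\subset R^p$ be a **Data manifold** of dimension $q<p$. An ML-solution $\theta=(h,g)$, made of an embedding mapping $h$ and a reconstruction mapping $g$, gives the **Estimated Data manifold** $\mathbf X_\theta=g(h(\mathbf X))$. As in Ref. [1], both are $q$-dimensional embedded submanifolds without boundary. We use the smoothness and rank assumptions on $h$ and $g$ only through this property. Class $C^1$ suffices until Section 4.

We assume that $\mathbf X$ lies in a **tube** of $\mathbf X_\theta$, by which we mean an open set $W$ whose every point $X$ has exactly one nearest point $r(X)$ in $\mathbf X_\theta$. This includes the tubes of constant radius in Ref. [1]. Put

$$\delta(X)=\|X-r(X)\|,\qquad U_\varepsilon=\{X\in\mathbf X:\|X-X_0\|\le\varepsilon\},\qquad \delta(X_0,\varepsilon)=\max_{X\in U_\varepsilon}\delta(X),$$

where $X_0\in\mathbf X$ is fixed. In Ref. [1], $r$ and $\delta$ are written $r_{\theta(g)}$ and $\delta_{\theta(g)}$. Denote

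$$Z_0=r(X_0),\qquad e=X_0-Z_0,\qquad \delta_0=\|e\|.$$

Let $L$ be the linear tangent space to $\mathbf X$ at $X_0$, and $L_\theta$ the one to $\mathbf X_\theta$ at $Z_0$. Let $P$ and $\pi$ be the orthogonal projectors onto them. Since $Z_0$ is a nearest point, $e\perp L_\theta$. The cosine of the largest principal angle is the minimum of $\|\pi v\|$ over unit vectors $v\in L$, so

$$d=d_{P,2}(L,L_\theta)=\max\{\|v-\pi v\|:\ v\in L,\ \|v\|\le1\}. \tag{2}$$

Two elementary properties will be used.

**Tangency.** *If $K$ is the tangent space to a $C^1$ submanifold $N$ at $Z$, then the parts of $N-Z$ and of $K$ in the closed $\varepsilon$-ball about $0$ are at Hausdorff distance $o(\varepsilon)$.*

Indeed, near $0$ the set $N-Z$ is a graph $\{v+\psi(v):v\in K\}$ with $\psi(v)\perp K$ and $\eta=\max_{\|v\|\le\varepsilon}\|\psi(v)\|=o(\varepsilon)$. To pass from the graph to $K$, drop $\psi(v)$. To pass back, multiply $v$ by $1-\eta/\varepsilon$ and lift it to the graph. Both operations stay in the ball and move a point by at most $2\eta$.

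**Continuity.** *The mapping $r$ is continuous on $W$.*

Indeed, if $X_k\to X\in W$, then the sequence $r(X_k)$ is bounded, and each of its limit points $Z$ satisfies $\|X-Z\|=\delta(X)$. By uniqueness, it suffices to show that $Z\in\mathbf X_\theta$. This is clear if $\mathbf X_\theta$ is closed or $\delta(X)=0$. Otherwise take $X'\in W$ on the open segment from $X$ to $Z$. The closed ball of radius $\|X'-Z\|$ about $X'$ contains $r(X')$. All its points except $Z$ are at distance less than $\delta(X)$ from $X$, so $r(X')=Z$.

## 3 Local lower bound for the reconstruction error

Call the point $X_0$ **exceptional** if $e\ne0$, $e\perp L$ and $d>0$.

**Theorem 1.** Let $\mathbf X$ and $\mathbf X_\theta$ be of class $C^1$, with $\mathbf X$ in a tube of $\mathbf X_\theta$. Then (1) holds at every non-exceptional point, and it is an equality if $\delta_0=0$. For $p=q+1$ there are no exceptional points.

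**Note.** Since $\|X-g(h(X))\|\ge\delta(X)$, every lower bound for $\delta(X_0,\varepsilon)$ also bounds the local maximum error of the original solution $\theta$.

*Proof:* For $X=X_0+u\in W$ put $w=r(X)-Z_0$. The point $r(X)$ is nearest to $X$, and $Z_0$ is nearest to $X_0$, so

$$\delta(X)=\|e+u-w\|\le\|e+u\|,\qquad \delta_0\le\|e-w\|. \tag{3}$$

*Case $Pe\ne0$.* Squaring the relations (3) gives

$$2(e-w,u)+\|u\|^2\ \le\ \delta^2(X)-\delta_0^2\ \le\ 2(e,u)+\|u\|^2.$$

By Continuity, $w\to0$ as $u\to0$, and hence

$$\delta^2(X)=\delta_0^2+2(e,u)+o(\|u\|). \tag{4}$$

Maximizing over $U_\varepsilon$ and using Tangency, we get

$$\delta^2(X_0,\varepsilon)=\delta_0^2+2\varepsilon\|Pe\|+o(\varepsilon).$$

This exceeds $\delta_0^2+\varepsilon^2d^2$ for small $\varepsilon$.

*Case $e=0$.* For $X\in U_\varepsilon$, (3) gives $\|w\|\le2\varepsilon$. Thus $\delta(X)$ is the distance from $u$ to the part of $\mathbf X_\theta-Z_0$ in the $2\varepsilon$-ball. By Tangency for $\mathbf X_\theta$, it equals $\|u-\pi u\|+o(\varepsilon)$, uniformly on $U_\varepsilon$. Tangency for $\mathbf X$ and (2) now give

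$$\delta(X_0,\varepsilon)=\varepsilon d+o(\varepsilon),$$

whose square is (1) with equality.

At any other non-exceptional point $d=0$, and (1) holds because $X_0\in U_\varepsilon$. Finally, if $p=q+1$ and $0\ne e\perp L$, then $L=e^\perp=L_\theta$, so $d=0$. □

The exceptional points cannot be included in the theorem.

**Example 1** concerns a *helix and its axis*. For $a,\omega>0$, let $\mathbf X=f(R)$, where

$$f(b)=(a\cos\omega b,\ a\sin\omega b,\ b),\qquad h(x_1,x_2,x_3)=x_3,\qquad g(y)=(0,0,y).$$

All hypotheses of Ref. [1] hold. The three mappings are smooth and of full rank, and

$$|b-b'|\le\|f(b)-f(b')\|\le\sqrt{1+a^2\omega^2}\,|b-b'|.$$

The helix has its own tube of positive radius, since it is a closed submanifold on which screw motions act transitively. The manifold $\mathbf X_\theta$ is the axis. Every point of $R^3$ has a unique projection onto it, and $r=g\circ h$.

At every point $X_0$ of the helix and for every $\varepsilon>0$,

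$$\delta(X_0,\varepsilon)=\delta_0=a,\qquad d^2=\frac{a^2\omega^2}{1+a^2\omega^2}>0.$$

So (1) would say that $0\ge\varepsilon^2d^2+o(\varepsilon^2)$, which is false. By the choice of $\omega$, any $d\in(0,1)$ occurs with an arbitrarily small error $a$. Multiplying both manifolds by $R^{q-1}$ and appending zero coordinates gives a counterexample for all $q\ge1$ and $p\ge q+2$. □

**Note.** The proof in Ref. [1] breaks down after its formula (22). An expansion of $X-r(X)$ with leading term $e$ and remainder $o(\|u\|)$ is squared, and the new remainder is taken to be $o(\|u\|^2)$. This drops the inner product of $e$ with the old remainder. In Example 1, the dropped term cancels $\varepsilon^2d^2$.

## 4 Reconstruction error at exceptional points

Let both manifolds be of class $C^2$, and let $X_0$ be exceptional. Then $e$ is normal to both tangent spaces. Taylor's formula for the two graph functions $\psi$ gives symmetric matrices $A=PAP$ and $B=\pi B\pi$, the **shape operators** in the direction $e$, such that

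$$\begin{aligned}2(e,u)&=(Au,u)+o(\|u\|^2)&&\text{for }X_0+u\in\mathbf X,\\ 2(e,w)&=(Bw,w)+o(\|w\|^2)&&\text{for }Z_0+w\in\mathbf X_\theta.\end{aligned} \tag{5}$$

**Theorem 2.** At an exceptional point, $I-B$ is positive definite, and

$$\delta^2(X_0,\varepsilon)=\delta_0^2+\lambda\varepsilon^2+o(\varepsilon^2), \tag{6}$$

where $\lambda$ is the maximum over $v\in L$, $\|v\|\le1$, of

$$Q(v)=\|v\|^2+(Av,v)-\big((I-B)^{-1}\pi v,\ \pi v\big).$$

Consequently, (1) holds at this point if and only if $\lambda\ge d^2$.

**Note.** Step 1 below prolongs the segment from $Z_0$ to $X_0$ without changing the nearest point. In Ref. [7, Lemma 3] this is done by Brouwer's theorem. We instead maximize the distance over a ball, a device borrowed from the theory of Chebyshev sets; see Ref. [8] for a survey of that theory.

*Proof:* **Step 1 [Positive definiteness].** Take a closed ball $D\subset W$ with center $X_0$ and radius $0<\rho<\delta_0$, and let $X_1$ maximize $\delta$ on $D$. The derivation of (4) applies at every point of $W$. Hence $\delta$ is differentiable at $X_1$, with the unit gradient $\nu=(X_1-r(X_1))/\delta(X_1)$.

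Maximality gives $(\nu,X-X_1)\le0$ for all $X\in D$, so $X_1=X_0+\rho\nu$. Therefore

$$X_0-r(X_1)=(\delta(X_1)-\rho)\,\nu,\qquad 0<\delta(X_1)-\rho\le\delta_0,$$

where the last inequality holds because $\delta$ is 1-Lipschitz. By uniqueness, $r(X_1)=Z_0$, and $X_1=Z_0+te$ with $t=1+\rho/\delta_0>1$.

It follows that $\|te-w\|\ge\|te\|$, that is, $2t(e,w)\le\|w\|^2$, whenever $Z_0+w\in\mathbf X_\theta$. Letting $w\to0$ in each tangent direction and using (5), we get $B\le I/t$.

**Step 2 [Completing the square].** For $X=X_0+u\in U_\varepsilon$ and $Z_0+w\in\mathbf X_\theta$, (5) gives

$$\|e+u-w\|^2=\|e+u\|^2+\Phi(w)+o(\|w\|^2),\qquad \Phi(w)=((I-B)w,w)-2(u,w), \tag{7}$$

with a remainder independent of $u$. The minimizer $w=r(X)-Z_0$ of the left side tends to $0$ with $\varepsilon$ and satisfies (3). So Step 1 and (7) give $\|w\|\le C\varepsilon$ for a constant $C$, which we take to be at least $\|(I-B)^{-1}\|$.

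On the $C\varepsilon$-ball, $\Phi$ has Lipschitz constant $O(\varepsilon)$. By Tangency, minimizing it there over $L_\theta$ instead of $\mathbf X_\theta-Z_0$ changes the result by $o(\varepsilon^2)$. On $L_\theta$ the minimum is attained at $w=(I-B)^{-1}\pi u$, which lies in that ball, and equals $-((I-B)^{-1}\pi u,\pi u)$. Expanding $\|e+u\|^2$ by (5), we obtain

$$\delta^2(X)=\delta_0^2+Q(u)+o(\varepsilon^2)$$

uniformly on $U_\varepsilon$. The form $Q$ has Lipschitz constant $O(\varepsilon)$ on the $\varepsilon$-ball, so Tangency for $\mathbf X$ yields (6). □

Theorems 1 and 2 decide the validity of (1) at every point. They also give a corrected bound with no case distinction. Let $\kappa$ and $\kappa_\theta$ be the **maximum normal curvatures** of $\mathbf X$ at $X_0$ and of $\mathbf X_\theta$ at $Z_0$. Each is the maximum of $\|D^2\psi(0)(v,v)\|$ over unit tangent vectors $v$, for the corresponding graph function $\psi$.

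**Corollary of Theorems 1 and 2.** At every point $X_0\in\mathbf X$ with $\delta_0\kappa_\theta<1$,

$$\delta^2(X_0,\varepsilon)\ \ge\ \delta_0^2+\varepsilon^2\left[d^2-\delta_0\left(\kappa+\frac{(1-d^2)\,\kappa_\theta}{1-\delta_0\kappa_\theta}\right)\right]+o(\varepsilon^2), \tag{8}$$

with equality if $\delta_0=0$.

*Proof:* At non-exceptional points this follows from Theorem 1. At an exceptional point, $\|A\|\le\delta_0\kappa$ and $\|B\|\le\delta_0\kappa_\theta$. For a unit vector $v$ attaining (2), we have $\|\pi v\|^2=1-d^2$, so

$$\lambda\ \ge\ Q(v)\ \ge\ 1-\delta_0\kappa-\frac{1-d^2}{1-\delta_0\kappa_\theta}.$$

The right side is the coefficient of $\varepsilon^2$ in (8). □

**Note.** The condition $\delta_0\kappa_\theta<1$ is automatic when the tube is the whole open $\tau$-neighborhood of $\mathbf X_\theta$, as in Ref. [1]. In that case $\delta_0<\tau$. Moreover, Federer's inequality [3, Theorem 4.18] states that $\|w-\pi w\|\le\|w\|^2/(2\tau)$ for $Z_0+w\in\mathbf X_\theta$, whence $\kappa_\theta\le1/\tau$. So (8) holds at every point under the hypotheses of the original theorem.

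**Note.** In Example 1, $\kappa_\theta=0$ and $\kappa=a\omega^2/(1+a^2\omega^2)$, so $\delta_0\kappa=d^2$. Thus (8) is attained for every $\delta_0>0$ and every $d\in(0,1)$.
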